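\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Learning Core Allocation for Malleable Jobs\\ in Many-Core Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

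\begin{document}
\maketitle

\begin{abstract}
\noindent
Malleable jobs from a fixed number $K\ge2$ of classes arrive at a system with $c$ cores, at Poisson rates proportional to $c$. Job sizes are exponential, and for each class both the mean size and the speed-up parameter are unknown. We ask how much response time is lost by having to learn these parameters during a period of length $T$, relative to the exactly optimal dynamic allocation policy. We assume smooth speed-up families (including Amdahl's law and power laws), large finite buffers, and a load at which every class is worth parallelizing. The system starts near its operating point, and $c,T\to\infty$ with $T$ at most polynomial in $c$.

\medskip\noindent
In this setting the minimax regret is of order $c\log(1+\sqrt{T/c})$. It is asymptotic to an explicit constant times $\sqrt{cT}$ if $T\ll c$, and to an explicit constant times $c\log(T/c)$ if $T\gg c$. In the first regime our algorithm buys its information through experiments. In the second it obtains nearly all of it from the fluctuations of the queue. If the mean sizes are known, regret $O(\log(cT))$ is attainable. The proofs rest on an expansion, to every order in $1/c$, of the optimal cost and, near the operating point, of the value function and the optimal policy.
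\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{malleable} job can be spread over any number of cores, and this number can be changed while the job runs. The gain from extra cores is described by a concave \emph{speed-up function}. When jobs with different speed-up functions share a pool of $c$ cores, the scheduler must decide at every moment how to divide the pool so as to keep the mean response time small.

Even with known parameters, this problem is only partly understood. For exponential sizes, Berg, Dorsman and Harchol-Balter \cite{berg2017} proved that equal sharing is optimal for one class, and wrote the case of several classes as a Markov decision process (MDP). Later work has concentrated on limiting regimes \cite{berg2024,li2026}. In particular, Li, Harchol-Balter and Berg \cite{li2026} let the arrival rates grow in proportion to $c$ and find policies whose cost is optimal up to a factor $1+o(1)$, under more general distributional assumptions than ours.

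Bodas, Dorsman, Mandjes and Ravner \cite{bodas2026} observed that speed-up functions are not known in practice, since they change whenever the hardware of a cluster does. They proposed to estimate the speed-up parameters from departures and to solve the MDP at the estimates. Taking the mean job size as known, they proved strong consistency under a fixed policy, and they assessed the adaptive schemes by simulation. This leaves open what learning costs, and how that cost depends on the size of the cluster.

Size changes the nature of the problem. The analysis in \cite{bodas2026} uses the moments at which the system is empty, and a large system practically never empties. Moreover, a well-run large system gives each job of a given class almost the same number of cores at all times. It therefore measures the \emph{level} of each service-rate curve at one point, whereas the right allocation is determined by the \emph{slopes}. If the mean job size is known, the level determines the slope. But new hardware will usually change the single-core speed as well, and then it does not. The slope must be found either by deliberately misallocating cores, or from the variations of order $c^{-1/2}$ that the queue produces by itself.

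Regret bounds are known for many fixed queueing models; see, for example, \cite{adler2023,cohen2024}. Anselmi, Gaujal and Rebuffi \cite{anselmi2022} remove the dependence on the number of states for a birth-and-death model. Zhong, Birge and Ward \cite{zhong} obtain logarithmic regret in a many-server queue, against an asymptotically optimal priority rule. The difficulty of learning a slope is familiar from dynamic pricing, where it forces regret of square-root order \cite{broder2012,keskin2014}. Closest in spirit is the work of Ai, Simchi-Levi and Zhu \cite{ai2025}. For $n$ rounds of pricing with exogenous supply noise of variance $\sigma^2$, they find regret $\min\{\sqrt n,\sigma^{-2}\}$ up to logarithmic factors. With $n=cT$ and $\sigma^2=1/c$ this has the shape of our result. In our problem, however, the fluctuations are controlled by the learner, and the benchmark is the solution of an MDP whose state space grows with $c$. We know of no earlier result that determines the regret against such a benchmark jointly in the horizon and the number of servers.

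We make three contributions. All of them concern a fixed number of classes with exponential sizes, smooth speed-up families, large finite buffers, and loads at which every class is parallelized. First, we solve the MDP near its operating point to every order in $1/c$ (Theorem~\ref{thm:expansion}). This shows that the exact optimal policy is stable there under errors in the parameters, uniformly in $c$. Second, for starting states near the operating point and horizons $T\to\infty$ that are polynomial in $c$, we determine the order of the minimax regret, and its exact constant on both sides of the transition at $T\asymp c$ (Theorem~\ref{thm:main}). Third, for such states and horizons and with known mean sizes, as in \cite{bodas2026}, we show that regret $O(\log(cT))$ is attainable (Theorem~\ref{thm:known}). Knowing the mean sizes thus turns a polynomial dependence on $c$ into a logarithmic one.

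Several of our tools are classical. The leading term of the expansion comes from the stable-manifold construction of Lukes \cite{lukes1969}. The higher terms follow the pattern of small-noise expansions for controlled diffusions \cite{fleming1971,fleming1986}. The lower bounds build on the van Trees inequality \cite{gill1995}, which was used for pricing in \cite{keskin2014}. To obtain the exact constant for short horizons, we apply it along a direction that depends on the data.

Section~\ref{sec:model} states the model and the main results, and Section~\ref{sec:estimation} defines the estimator. Section~\ref{sec:policy} treats the MDP. Sections~\ref{sec:algorithms} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model description, objective, and main results}\label{sec:model}

\subsection{Model description}

There are $c$ cores and $K\ge2$ observable job classes. Class-$i$ jobs arrive as a Poisson process with known rate $c\lambda_i>0$, and have independent exponential sizes with rate $\mu_i$. An \emph{allocation} $\bz$ gives every job present a \emph{width} $z\ge0$, its number of cores, with the widths summing to at most $c$. A class-$i$ job of width $z$ completes at rate
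\[
r_i(z)=\mu_i\,s_i(z;p_i).
\]
The parameter $\theta=(\mu_i,p_i)_{i\le K}$ is unknown. As in \cite{bodas2026}, an arrival is blocked if $n_{\max}$ jobs of its class are present. We assume $C_0c\le n_{\max}<\infty$ for a large enough constant $C_0$; none of our bounds depends on $n_{\max}$. Primes on functions of $z$ denote derivatives in $z$, and $\varphi_i(z)=\partial_p\log s_i(z;p_i)$.

\begin{ass}\label{ass:speedup}
For $p\in(0,1)$, the function $s_i(\cdot;p)$ is concave and $s_i(z;p)=z$ on $[0,1]$. On $[1,\infty)\times(0,1)$ it is infinitely differentiable, with $s_i'>0$, $s_i''<0$ and $\varphi_i'>0$. Finally, $s_i\,(1+\varphi_i^2+(\partial_p\varphi_i)^2)=o(z)$ as $z\to\infty$, locally uniformly in $p$.
\end{ass}

If the capacity constraint only has to hold on average, it is optimal to give each class a fixed width \cite{li2026}. We call $\theta$ \emph{regular} if all these widths exceed one, in the sense that there are $\gamma>0$ and $z_i^*>1$ satisfying the Lagrange conditions
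\begin{equation}\label{eq:operating}
\frac{r_i(z_i^*)}{r_i'(z_i^*)}-z_i^*=\frac1\gamma\quad(i\le K),\qquad \sum_i\frac{\lambda_iz_i^*}{r_i(z_i^*)}=1 .
\end{equation}
Both $r_i/r_i'-z$ and $z/r_i$ have positive derivatives on $(1,\infty)$. Hence the solution is unique and smooth in $\theta$, and the regular parameters form an open set.

\begin{ass}\label{ass:regular}
The parameter lies in a known compact box $\Theta$ with nonempty interior, all of whose points are regular.
\end{ass}

\begin{example}
Amdahl's law $s(z;p)=z/((1-p)z+p)$ and the power law $s(z;p)=z^p$, for $z\ge1$, satisfy Assumption~\ref{ass:speedup}. The first experiment of \cite{bodas2026} uses Amdahl's law with $p=(0.3,0.8)$, equal mean sizes, and $35\%$ of the jobs in class~1. This mix is regular whenever the load $\sum_i\lambda_i/\mu_i$ is below $0.78$.
\end{example}

Both assumptions are in force throughout. We fix a compact box $\Theta^+$ of regular parameters whose interior contains $\Theta$. The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line, but do not depend on $c$, $T$, $n_{\max}$ or $\theta\in\Theta^+$. Statements are meant for sufficiently large $c$. We put
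\[
x_i^*=\frac{\lambda_i}{r_i(z_i^*)},\qquad w_i=\frac{\gamma}{r_i'(z_i^*)},\qquad q_i=-w_ir_i''(z_i^*),
\]
and call $x^*$ the \emph{operating point}. For a vector $n$ of job counts we always write $x=n/c$ and $y=x-x^*$. The corresponding processes are $N_t$, $X_t$ and $y_t$. We also need
\[
\beta_i(z,z_0)=r_i(z_0)+r_i'(z_0)(z-z_0)-r_i(z),\qquad \ell_i(z)=w_i\beta_i(z,z_i^*)=1+\gamma z-w_ir_i(z).
\]
With $\omega(t)=\min\{t^2,|t|\}$, we have $\kappa\,\omega(z-z_0)\le\beta_i(z,z_0)\le C\omega(z-z_0)$ for $z\ge0$ and $z_0$ in a compact subset of $(1,\infty)$.

\subsection{Objective}

Let $L_\bz$ be the generator of the job counts under the allocation $\bz$, and let $\cC_\bz f(n)=|n|_1+L_\bz f(n)$. The MDP is finite and unichain, with compact action sets and continuous rates. Hence \cite[Section 8.4]{puterman1994} the Bellman equation
\[
g=\min_\bz\ \cC_\bz h(n)
\]
has a solution, in which $g$ is the minimal long-run mean number of jobs and $h$ is unique up to a constant. The \emph{gap} of an allocation is $G(n,\bz)=\cC_\bz h(n)-g\ge0$.

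A learning policy chooses $\bz_t$ from the past observations and independent randomness. It may know $T$, and it may treat jobs of the same class differently. Its \emph{regret} from the state $n_0$ is
\begin{equation}\label{eq:regret}
R(T)=\E\Big[\int_0^T|N_t|_1\dd t+h(N_T)\Big]-Tg-h(n_0)=\E\int_0^TG(N_t,\bz_t)\dd t ,
\end{equation}
where the second form follows from Dynkin's formula, cf.\ \cite{burnetas1997}. This is the expected total extra time that present and future jobs spend in the system if the optimal policy takes over at time $T$ instead of time $0$. The term $h(N_T)$ charges the learner for the backlog it leaves behind. For a sufficiently small constant $\delta>0$, we define the minimax regret as
\[
R^*(c,T)=\inf_{\text{policies}}\ \sup\big\{R(T):\ \theta\in\Theta,\ |n_0/c-x^*(\theta)|\le\delta\big\}.
\]

\subsection{Main results}

The direction in parameter space that is hard to learn for class $i$ is
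\[
D_i=\partial_{p_i}-\varphi_i(z_i^*)\,\mu_i\,\partial_{\mu_i}.
\]
It changes the slope of $r_i$ at $z_i^*$, but not its level. A job of width $z$ yields Fisher information about this direction at rate $\iota_i(z)=r_i(z)(\varphi_i(z)-\varphi_i(z_i^*))^2$. Three numbers describe each class:
\[
A_i=\frac12\sum_jx_j^*q_j\,(D_iz_j^*)^2,\qquad a_i=\inf_{z>0,\ z\ne z_i^*}\frac{\ell_i(z)}{\iota_i(z)},\qquad J_i=\lambda_i\,\varphi_i'(z_i^*)^2\sigma_i^2 .
\]
Here $A_i$ is the cost of an error in direction $D_i$, $a_i$ is the lowest price of a unit of information, and $J_i$ is the rate at which the queue supplies information for free. The number $\sigma_i^2$ describes the fluctuations of the optimal width. It is defined in \eqref{eq:sigma}, through a Riccati and a Lyapunov equation of size $K$.

The ratio $\ell_i/\iota_i$ extends to a positive continuous function on $(0,\infty)$ that tends to infinity at both ends, so $a_i>0$. Lemma~\ref{lem:constants} shows that $A_i,J_i>0$. We thus obtain positive continuous functions
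\[
\Lambda_1(\theta)=2\sum_i\sqrt{a_iA_i},\qquad\Lambda_2(\theta)=\sum_i\frac{A_i}{J_i}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:speedup} and~\ref{ass:regular} hold, and fix $m$. Let $c\to\infty$ and $T\to\infty$ with $T\le c^m$.
\begin{enumerate}
\item[(a)] If $T/c\to0$, then $R^*(c,T)\sim(\max_\Theta\Lambda_1)\sqrt{cT}$.
\item[(b)] If $T/c\to\infty$, then $R^*(c,T)\sim(\max_\Theta\Lambda_2)\,c\log(T/c)$.
\item[(c)] In all cases, $R^*(c,T)\big/\big(c\log(1+\sqrt{T/c})\big)$ stays bounded away from $0$ and $\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:known}
Let Assumptions~\ref{ass:speedup} and~\ref{ass:regular} hold, and suppose that the learner is told $\mu_1,\dots,\mu_K$. There is a policy, which always acts optimally for its current estimate, such that $R(T)\le C\log(cT)$ whenever $\theta\in\Theta$, $|n_0/c-x^*|\le\delta$, $1\le T\le c^m$ and $c\ge c_0(m)$.
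\end{theorem}

\begin{remark}
For Amdahl's law, $\ell_i/\iota_i$ decreases on $(0,1]$ and is proportional to $((1-p_i)z+p_i)^2/z$ on $[1,\infty)$. The cheapest width for an experiment is therefore $\max\{1,p_i/(1-p_i)\}$, whatever the load. \hfill$\spadesuit$
\end{remark}

\section{Estimation procedure}\label{sec:estimation}

Suppose that we observe the class-$i$ jobs, or a predictably chosen subset of them, during some period. The data are summarized by two measures on the set of widths. The measure $\nu_i$ records the job-time spent at each width, and $\Delta_i$ has a unit mass at the width of each departing job. Total masses are written $|\nu_i|$ and $|\Delta_i|$. If all jobs are observed, then under any policy the log-likelihood is, up to a term free of $\theta$,
\begin{equation}\label{eq:likelihood}
\sum_i\Big(\int\log r_i\dd\Delta_i-\int r_i\dd\nu_i\Big).
\end{equation}
Let $M_i=\Delta_i-r_i\nu_i$. For predictable $f$, the integral $\int f\dd M_i$ is a martingale in the end point of the period, with predictable variation $\int f^2r_i\dd\nu_i$. Martingales of different classes are orthogonal.

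An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(c^{-k})$ for every $k$. By Bernstein's inequality for martingales \cite{geer1995}, a martingale with jumps at most $j$ and predictable variation at most $V$ is w.o.p.\ bounded by $\sqrt V\log c+j\log^2c$. We use this fact repeatedly.

Our estimator matches the number of departures and their mean width. Dropping the class index, put $\bar z(p)=\int z\,s(z;p)\dd\nu\big/\int s(z;p)\dd\nu$, and define $(\hat\mu,\hat p)$ by
\begin{equation}\label{eq:estimator}
\bar z(\hat p)=\frac1{|\Delta|}\int z\dd\Delta,\qquad\hat\mu=\frac{|\Delta|}{\int s(z;\hat p)\dd\nu}.
\end{equation}
The derivative $\partial_p\bar z$ is the covariance of $z$ and $\varphi(z)$ under the probability measure proportional to $s(z;p)\,\nu(\mathrm dz)$, so $\bar z$ is monotone. An estimate of $\theta$ that is undefined or lies outside $\Theta^+$ is replaced by a fixed point of $\Theta$.

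\begin{lemma}\label{lem:twopoint}
Suppose that each class is observed at two widths $z_0,z_1$ in a fixed compact subset of $(0,\infty)$, with $z_0\ge1+\kappa$ and $|z_1-z_0|\ge\kappa$, for prescribed job-times $\tau_0\ge\tau_1\ge\kappa\sqrt c$. Then there are independent centred variables $\xi^{(0)},\xi^{(1)}$, independent across classes, with variances $1/(r(z_k)\tau_k)$, such that w.o.p.
\[
\hat p-p=\frac{\xi^{(1)}-\xi^{(0)}}{\varphi(z_1)-\varphi(z_0)}+O\Big(\frac{\log^2c}{\tau_1}\Big),\qquad
\log\frac{\hat\mu}{\mu}=\xi^{(0)}-\varphi(z_0)(\hat p-p)+O\Big(\frac{\log^2c}{\tau_1}\Big).
\]
In particular, the error is $O(\tau_1^{-1/2}\log c)$ w.o.p. If $\tau_1$ is at most polynomial in $c$, its mean square is $O(1/\tau_1)$.
\end{lemma}

\begin{proof}
The departure counts are independent Poisson variables, which we write as $r(z_k)\tau_k(1+\xi^{(k)})$. Then $\xi^{(k)}=O(\tau_1^{-1/2}\log c)$ w.o.p. Equations \eqref{eq:estimator} say that $\hat\mu\,s(z_k;\hat p)=r(z_k)(1+\xi^{(k)})$ for $k=0,1$. Take logarithms and apply the inverse function theorem in $(\log\mu,p)$. The Jacobian determinant is $\varphi(z_1)-\varphi(z_0)$, which is bounded away from zero.
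\end{proof}

\section{The optimal policy in a large system}\label{sec:policy}

In this section $\theta$ is known. A function of $x$ is also regarded as a function of $n=cx$.

\begin{theorem}\label{thm:expansion}
Under Assumptions~\ref{ass:speedup} and~\ref{ass:regular}, there are $\delta_0>0$ and smooth functions $g_k(\theta)$ and $H_k(x;\theta)$ with the following property. For every $m$, uniformly in $\theta\in\Theta^+$, $n_{\max}\ge C_0c$ and $|y|\le2\delta_0$, and for a suitable additive constant in $h$,
\[
g=\sum_{k=0}^mc^{1-k}g_k+O(c^{-m}),\qquad h(n)=\sum_{k=0}^mc^{1-k}H_k(x)+O(c^{-m}).
\]
For $|y|\le\delta_0$ the optimal allocation is unique, uses all cores, and gives every class-$i$ job the width
\[
\pi_i(n;\theta)=\zeta_i^{m}(x,1/c;\theta)+O(c^{-m}).
\]
Here $\zeta^m$ is smooth, $\zeta(x;\theta)=\zeta^m(x,0;\theta)$ does not depend on $m$, and $\zeta(x^*;\theta)=z^*$.
\end{theorem}

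We first construct an approximate solution of the Bellman equation near $x^*$. We then show that the true solution is close to it, although we know little about the optimal policy elsewhere.

\subsection{An approximate solution}

For $(x,u)$ near $(x^*,w)$, let
\[
F(x,u)=\max\Big\{\sum_ix_iu_ir_i(z_i):\ z\ge0,\ x\cdot z\le1\Big\}.
\]
By concavity and the implicit function theorem, the maximizer $Z(x,u)$ and its multiplier $\Gamma(x,u)$ are the smooth solution of $u_ir_i'(Z_i)=\Gamma$, $x\cdot Z=1$. At $(x^*,w)$ they equal $z^*$ and $\gamma$. The function $F$ is convex in $u$. It is concave in $x$, as one sees by optimizing over the products $x_iz_i$. Moreover, $F_{u_i}=x_ir_i(Z_i)$ and $F_{x_i}=u_ir_i(Z_i)-\Gamma Z_i$.

\paragraph{The leading term.} We solve
\begin{equation}\label{eq:fluid}
|x|_1+\lambda\cdot\nabla H_0(x)-F(x,\nabla H_0(x))=g_0:=|x^*|_1 .
\end{equation}
The associated Hamiltonian system $\dot x_i=\lambda_i-F_{u_i}$, $\dot u_i=F_{x_i}-1$ has the equilibrium $(x^*,w)$. Its linearization there is
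\[
\begin{pmatrix}B_0&-F_{uu}\\ F_{xx}&-B_0^\top\end{pmatrix},\qquad B_0=-\diag(r_i(z_i^*))+\vartheta\,(z^*)^\top,\qquad\vartheta_i=\frac{x_i^*r_i'(z_i^*)/q_i}{\sum_jx_j^*/q_j}.
\]
The off-diagonal entries of $B_0$ are positive. Since $zr_i'<r_i$ on $(1,\infty)$, the matrix $B_0$ maps the positive vector $(\vartheta_i/r_i(z_i^*))_i$ to a negative vector. It is therefore \emph{stable}, meaning that all its eigenvalues have negative real part.

When $B_0$ is stable and $F_{uu}$ and $-F_{xx}$ are positive semidefinite, the Riccati equation
\[
B_0^\top P+PB_0-PF_{uu}P-F_{xx}=0
\]
has a unique positive semidefinite solution for which $B=B_0-F_{uu}P$ is stable. The linearization is then hyperbolic, and its stable subspace is the graph of $P$ \cite[Chapter 13]{zhou1996}. By the stable manifold theorem, the local stable manifold is a graph over $x$, smooth in $(x,\theta)$. The flow preserves the Hamiltonian and the symplectic form, and it contracts this manifold to a point. Hence the manifold is the graph of a gradient $\nabla H_0$, and \eqref{eq:fluid} holds, cf.\ \cite{lukes1969}. We have $\nabla H_0(x^*)=w$ and $\nabla^2H_0(x^*)=P$, and we normalize $H_0(x^*)=w\cdot x^*$.

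Set $\zeta(x)=Z(x,\nabla H_0(x))$ and $b_i(x)=\lambda_i-x_ir_i(\zeta_i(x))$. The vector field $b$ vanishes at $x^*$ and has Jacobian $B$ there. From now on, derivatives of $\zeta$ are partial derivatives evaluated at $(x^*;\theta)$. We define $\Sigma$ and $\sigma_i^2$ by
\begin{equation}\label{eq:sigma}
B\Sigma+\Sigma B^\top+2\diag(\lambda)=0,\qquad\sigma_i^2=\nabla\zeta_i^\top\,\Sigma\,\nabla\zeta_i .
\end{equation}

\paragraph{The higher terms.} Let $\varepsilon=1/c$. If $H$ is smooth and $\nabla H$ is close to $w$, then near $x^*$, by concavity of the $r_i$,
\[
\varepsilon\min_\bz\cC_\bz(cH)=|x|_1+\sum_i\lambda_i\frac{H(x+\varepsilon e_i)-H(x)}\varepsilon-F\Big(x,\Big(\frac{H(x)-H(x-\varepsilon e_i)}\varepsilon\Big)_i\Big).
\]
For a finite sum $H=\sum_k\varepsilon^kH_k$, the right side is smooth in $(x,\varepsilon,\theta)$, also at $\varepsilon=0$. Its Taylor coefficient of order $k\ge1$ has the form $b\cdot\nabla H_k+f_k$, where $f_k$ depends only on $H_0,\dots,H_{k-1}$. Let $x(t)$ solve $\dot x=b(x)$ with $x(0)=x$, and put
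\[
g_k=f_k(x^*),\qquad H_k(x)=\int_0^\infty\big(f_k(x(t))-g_k\big)\dd t .
\]
Since $B$ is stable, $x(t)-x^*$ and all its derivatives in $(x,\theta)$ decay exponentially on a fixed forward-invariant neighbourhood of $x^*$. So every $H_k$ is smooth on this neighbourhood, and $b\cdot\nabla H_k+f_k=g_k$.

Fix $m$ and put $\eta=c^{-m}$, $\tilde h=\sum_{k\le m+1}c^{1-k}H_k$ and $\tilde g=\sum_{k\le m+1}c^{1-k}g_k$. Near $x^*$ we then have
\begin{equation}\label{eq:approx}
\big|\min_\bz\cC_\bz\tilde h-\tilde g\big|\le\eta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:expansion}}

In this subsection the threshold for $c$ may depend on $m$, but the constants $C$ and $\kappa$ do not. Let $v=v(n,\bz)$ be the drift of $X$ in the absence of blocking, so that $cv_i$ is $c\lambda_i$ minus the departure rate of class $i$. Let
\[
\ell(n,\bz)=\sum_{\text{jobs}}\ell_i(z)+\gamma\Big(c-\sum_{\text{jobs}}z\Big)\ge0,
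\]
where $i$ and $z$ are the class and the width of the job. Since $\lambda\cdot w=g_0+\gamma$,
\begin{equation}\label{eq:linear}
|n|_1+c\,w\cdot v=cg_0+\ell(n,\bz).
\end{equation}

\begin{lemma}\label{lem:S}
Write $\langle y\rangle=(1+|y|^2)^{1/2}$. For all $n$ and $\bz$,
\begin{equation}\label{eq:inward}
y\cdot v\le-\kappa|y|^2+C\langle y\rangle\,\ell(n,\bz)/c .
\end{equation}
Moreover, for a small constant $\kappa_1>0$, the function $S(x)=w\cdot x-\kappa_1(\langle y\rangle-1)$ satisfies
\begin{equation}\label{eq:S}
\cC_\bz(cS)\ge cg_0+\kappa c\,\omega(|y|)-C .
\end{equation}
\end{lemma}

\begin{proof}
We have $v_i=-r_i(z_i^*)y_i-c^{-1}\sum(r_i(z)-r_i(z_i^*))$, where the sum runs over the class-$i$ jobs. For $t\in(0,1]$, each term is at most $t+C\ell_i(z)/t$ in absolute value. Hence
\[
y\cdot v\le-\kappa|y|^2+|y|\big(t|x|_1+C\ell/(ct)\big).
\]
As $|x|_1\le C\langle y\rangle$, taking $t$ to be a small multiple of $|y|/\langle y\rangle$ gives \eqref{eq:inward}.

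The total jump rate is at most $Cc$, and $S$ has bounded first and second derivatives. Without blocking, \eqref{eq:linear} therefore gives $\cC_\bz(cS)=cg_0+\ell-\kappa_1c\,y\cdot v/\langle y\rangle+O(1)$, and \eqref{eq:S} follows from \eqref{eq:inward}. Blocking changes the left side by $O(c)$ and occurs only if $|y|\ge C_0-C$. For large $C_0$ this change is absorbed by the term $\kappa c\,\omega(|y|)$.
\end{proof}

The function $Q=H_0-S$ vanishes to first order at $x^*$, with Hessian $P+\kappa_1I$. So $\kappa|y|^2\le Q\le C|y|^2$ on a ball around $x^*$. For small $\rho$, let $\Omega_\rho$ be the part of this ball where $Q\le\rho$. The next lemma extends $\tilde h$ to all states while preserving one half of \eqref{eq:approx}.

\begin{lemma}\label{lem:glue}
For every small fixed $\rho>0$ there is a function $h^-$ with $h^-=\tilde h$ on $\Omega_\rho$ and $|h^--cS|\le Cc$ everywhere, such that for all $n$ and $\bz$,
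\[
\cC_\bz h^-\ge\tilde g-2\eta+\kappa_\rho\,c\,\one\{x\notin\Omega_{2\rho}\}.
\]
\end{lemma}

\begin{proof}
Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=1-\min\{1,((t-\rho)_+/\rho)^{2m+3}\}$. Let $\psi$ be a smooth cutoff that equals $1$ on $\Omega_{3\rho}$ and vanishes outside $\Omega_{4\rho}$. Put
\[
h^-=cS+c\chi(Q)+\psi\,(\tilde h-cH_0),
\]
where $\chi(Q)$ is extended as a constant outside $\Omega_{2\rho}$. The first two properties are immediate.

Fix $n$ and let $\alpha=1-\chi'(Q(x))$, with $\alpha=1$ outside $\Omega_{2\rho}$. Let $\chi_2$ be the essential supremum of $|\chi''|$ within distance $C/c$ of $Q(x)$. Treating the cases $Q-\rho\ge c^{-1/2}$ and $Q-\rho<c^{-1/2}$ separately, we find $\chi_2\le C'(\alpha\sqrt c+c^{-m-1})$, where $C'$ may depend on $m$ and $\rho$. At $n$ and its neighbours, $h^-$ equals
\[
(1-\alpha)\tilde h+\alpha\big(cS+\psi\,(\tilde h-cH_0)\big)
\]
up to an additive constant and an error $O(\chi_2/c)$. The function $\psi\,(\tilde h-cH_0)$ is $C'$-Lipschitz in $x$. So \eqref{eq:approx} and \eqref{eq:S} give
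\[
\cC_\bz h^-\ge(1-\alpha)(\tilde g-\eta)+\alpha\big(cg_0+\kappa c\,\omega(|y|)-C'\big)-C\chi_2 .
\]
The claim follows, because $\tilde g\le cg_0+C$ and $\omega(|y|)\ge\kappa\rho$ whenever $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
We use the following comparison principle. If $h-f$ is maximal at $n$, then $g\le\cC_\bz f(n)$ for every $\bz$. If it is minimal at $n$, then $g\ge\cC_\bz f(n)$ for an optimal $\bz$. Fix a small $\rho$. Taking $f=h^-$ gives $g\ge\tilde g-2\eta$.

\emph{Step 1: comparison from above.} Let $\tilde L$ be the generator under the allocation that attains the minimum in \eqref{eq:approx}, and let $\Phi=1+cQ$. Under this allocation $\cC_\bz(cH_0)\le cg_0+C$. Subtracting \eqref{eq:S} gives $\tilde L\Phi\le C-\kappa\Phi$ on $\Omega_{2\rho}$. The jumps of $\Phi$ there are at most $C\sqrt{\Phi/c}\le C$. So for a small constant $\kappa_2$,
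\[
\tilde Le^{\kappa_2\Phi}\le\kappa_2e^{\kappa_2\Phi}(C-\kappa\Phi+C\kappa_2\Phi)\le C .
\]
Define
\[
f_1=\tilde h+\eta\Phi+e^{\kappa_2(\Phi-c\rho/2)}\ \text{ on }\Omega_{2\rho},\qquad f_1=\infty\ \text{ elsewhere},\qquad f_2=C_1c(1+|y|^2).
\]
Consider the \emph{static split}, in which the class-$i$ jobs share $cx_i^*z_i^*$ cores equally. Its drift $v_i=\lambda_i-x_ir_i(x_i^*z_i^*/x_i)$ is nonincreasing in $x_i$, and it vanishes at $x_i^*$ with a negative derivative. Hence $y\cdot v\le-\kappa\,\omega(|y|)$, and blocking only lowers the drift of $f_2$. For large $C_1$ the static split thus has $\cC_\bz f_2<0$ outside $\Omega_{\rho/2}$. Also $f_1<f_2$ on $\Omega_{\rho/2}$, and $f_1>f_2$ outside $\Omega_\rho$.

Let $n^+$ maximize $h-\min\{f_1,f_2\}$. If $f_2(n^+)\le f_1(n^+)$, then $n^+$ maximizes $h-f_2$, which gives the contradiction $g<0$. So $n^+/c\in\Omega_\rho$ and $n^+$ maximizes $h-f_1$. Therefore
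\[
\tilde g-2\eta\le g\le\tilde g+\eta\,(C-\kappa\Phi(n^+)).
\]
It follows that $|g-\tilde g|\le C\eta$ and $\Phi(n^+)\le C$.

\emph{Step 2: comparison from below.} Let $n^-$ minimize $h-f_3$, where $f_3=(1-\eta)h^-+\eta cS$. At $n^-$ we have $g\ge\tilde g-C\eta+\kappa\eta c\,\omega(|y|)$, so $c\,\omega(|y|)\le C$ there. Thus both $n^+$ and $n^-$ lie in $\cD=\{n:|n-cx^*|\le C_2\sqrt c\}$, for a constant $C_2$ that does not depend on $m$.

Put $E=h-\tilde h$. Normalize $h$ so that the minimum of $E$ over $\cD$ is $0$, attained at $n^\circ$, and let $\bar E=\max_\cD E$. The extremal properties of $n^\pm$ give $f_3-C\eta\le h\le\bar E+\min\{f_1,f_2\}$ everywhere. In particular,
\begin{equation}\label{eq:sandwich}
-C\eta c\le E\le\bar E+C\eta c\qquad\text{on }\Omega_{\rho/4}.
\end{equation}

\emph{Step 3: $\bar E$ is small.} We use a barrier, as in Hopf's maximum principle. Let $d=n-n^\circ$, $\varsigma=1+|d|^2$ and $\Xi(n)=\varsigma^{-k_0}$, and let $\cD'=\{|d|\le4C_2\sqrt c\}$. On $\cD'$, the arrival and departure rates of each class under $\tilde L$ are of order $c$ and differ by $O(\sqrt c)$. Moreover,
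\[
\Xi(n\pm e_i)/\Xi(n)\ge\exp\big(-k_0(1\pm2d_i)/\varsigma\big).
\]
Apply $e^t-1\ge t+t_+^2/2$. The linear terms contribute at least $-Ck_0c/\varsigma$ to $\tilde L\Xi/\Xi$. If $d\ne0$, the inward step along the largest coordinate of $d$ has $t_+^2\ge k_0^2/(2K\varsigma)$. So for a large constant $k_0$, independent of $m$,
\[
\tilde L\Xi\ge(\kappa k_0^2-Ck_0)\,c\,\Xi/\varsigma\ge\kappa c^{-k_0}\qquad\text{on }\cD'\setminus\{n^\circ\}.
\]
On $\cD'$ we also have $\tilde LE\ge g-\tilde g-\eta\ge-3\eta$.

Suppose that $\bar E>0$, and maximize $E+\bar E\,\Xi$ over $\cD'$ and its neighbours. The maximum is at least $\bar E(1+(1+4C_2^2c)^{-k_0})$, so it is not attained at $n^\circ$. If it is attained elsewhere in $\cD'$, applying $\tilde L$ gives $\kappa c^{-k_0}\bar E\le3\eta$. If it is attained outside $\cD'$, then \eqref{eq:sandwich} gives
\[
\bar E\,\big((1+4C_2^2c)^{-k_0}-(1+16C_2^2c)^{-k_0}\big)\le C\eta c .
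\]
In both cases $\bar E\le Cc^{k_0+1-m}$.

Since $m$ is arbitrary and $k_0$ is not affected by it, \eqref{eq:sandwich} proves the two expansions on any ball $\{|y|\le2\delta_0\}$ inside $\Omega_{\rho/4}$. For $|y|\le\delta_0$, an optimal allocation maximizes $\sum_{\text{jobs}}u_ir_i(z)$ with $u_i=h(n)-h(n-e_i)$. Its widths are therefore $Z(x,u)$. Substituting the expansion of $h$ gives $\zeta^m$.
\end{proof}

The proof also gives bounds that are valid in every state:
\begin{equation}\label{eq:global}
cS-Cc\le h\le Cc(1+|y|^2).
\end{equation}

\subsection{Consequences}

Let $|y|\le\delta_0$. Then $u_i=h(n)-h(n-e_i)=w_i+O(|y|+1/c)$ and $\pi_i=z_i^*+O(|y|+1/c)$. We take $\delta_0$ so small that the $x_i$ are bounded away from $0$ and the $\pi_i$ from $1$. Because $u_ir_i'(\pi_i)=\Gamma(x,u)$ for all $i$,
\begin{equation}\label{eq:gap}
G(n,\bz)=\sum_{\text{jobs}}u_i\beta_i(z,\pi_i)+\Gamma\Big(c-\sum_{\text{jobs}}z\Big)\le Cc .
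\end{equation}

\begin{lemma}\label{lem:constants}
For every $i$, we have $\frac12\sum_jx_j^*q_j(D_i\zeta_j)^2=A_i>0$ and $\sigma_i^2>0$.
\end{lemma}

\begin{proof}
Let $x\cdot z=1$ and $v_j=\lambda_j-x_jr_j(z_j)$. Computing $|x|_1+v\cdot\nabla H_0-g_0$ once by \eqref{eq:fluid} and once as in \eqref{eq:linear} gives
\[
\sum_jx_j\,\partial_jH_0(x)\,\beta_j(z_j,\zeta_j(x))=\sum_jx_j\ell_j(z_j)+v\cdot(\nabla H_0(x)-w).
\]
Take $x=x^*(\theta_t)$ and $z=z^*(\theta_t)=\zeta(x;\theta_t)$, where $\theta_t=\theta+tD_i$. Since $D_i$ preserves the levels $r_j(z_j^*)$, we have $v=O(t^2)$. Comparing the coefficients of $t^2$ proves the identity.

Suppose that $D_iz^*=0$. Then \eqref{eq:operating} for a class $j\ne i$ gives $D_i\gamma=0$. For class $i$ it then gives $\varphi_i'(z_i^*)=\partial_p(r_i'/r_i)=0$, contrary to Assumption~\ref{ass:speedup}. So $A_i>0$.

Finally, regard $u_j=\partial_jH_0$ and $\Gamma$ as functions of $x$. Differentiating \eqref{eq:fluid} in $x_j$ gives $1-u_jr_j(\zeta_j)+\Gamma\zeta_j+b\cdot\nabla u_j=0$. Differentiate this identity and $u_jr_j'(\zeta_j)=\Gamma$ at $x^*$. With $r_j$ and $r_j'$ evaluated at $z_j^*$, we get
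\[
(r_jI-B^\top)\nabla u_j=z_j^*\nabla\Gamma,\qquad q_j\nabla\zeta_j=r_j'\nabla u_j-\nabla\Gamma .
\]
Hence $q_j(r_jI-B^\top)\nabla\zeta_j=-\big((r_j-z_j^*r_j')I-B^\top\big)\nabla\Gamma$. Both matrices are invertible, since $B$ is stable and $r_j>z_j^*r_j'$. So if one $\nabla\zeta_j$ vanishes, all of them do. This is impossible because $x\cdot\zeta(x)=1$. As $\Sigma$ is positive definite, $\sigma_i^2>0$.
\end{proof}

\section{Learning algorithms}\label{sec:algorithms}

Throughout this section $T\le c^m$, and all bounds are uniform in $\theta\in\Theta$ and $|y_0|\le\delta$. We write $\pi(\cdot\,;\hat\theta)$ for an optimal policy at the parameter $\hat\theta$. By \eqref{eq:global}, and since $N_t$ is at most $n_0$ plus the arrivals, the gaps have second moments that are polynomial in $c$. The higher moments of the martingales below are polynomial too. Events that fail to hold w.o.p.\ can therefore be ignored in expectations.

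\begin{lemma}\label{lem:confine}
There is a constant $\delta_1>0$ with the following property. Let $c^{-1/2}\log c\le\alpha_c=o(1)$ and $|y_{\tau}|\le\delta_1$. Suppose that, from time $\tau$ up to some stopping time, the drift satisfies $|v-b(X_t)|\le\alpha_c$ whenever $|y_t|\le\delta_0/2$. Then w.o.p., for all $t\le T$ in this period,
\[
|y_t|\le C\big(e^{-\kappa(t-\tau)}|y_{\tau}|+\alpha_c\big)\le\delta_0/2 .
\]
\end{lemma}

\begin{proof}
While $|y|\le\delta_0/2$, we have $\mathrm dy=(By+O(|y|^2+\alpha_c))\dd t+\mathrm d\mathcal M$. The martingale $\mathcal M$ has jumps $1/c$ and variation $O(1/c)$ per unit time, so w.o.p.\ it oscillates by $O(\alpha_c)$ on each unit interval. Choose $\kappa$ with $\|e^{Bt}\|\le Ce^{-2\kappa t}$. Integration by parts gives $\int_\tau^te^{B(t-s)}\dd\mathcal M_s=O(\alpha_c)$. As long as $|y|$ stays below a small constant, variation of constants yields
\[
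|y_t|\le Ce^{-2\kappa(t-\tau)}|y_\tau|+\kappa\int_\tau^te^{-2\kappa(t-s)}|y_s|\dd s+C\alpha_c .
\]
Gronwall's inequality gives the stated bound. For small $\delta_1$, that bound keeps $|y|$ below the required constant.
\end{proof}

We fix $\delta\le\min\{\delta_1/2,\delta_0/4\}$. Since the jump rate is $O(c)$, there is a constant $\bar\tau>0$ such that, under any policy, $|y_t|\le\delta_1$ on $[0,\bar\tau]$ w.o.p.

Next we record the cost of acting on an estimate. Theorem~\ref{thm:expansion} with order $m+1$ and \eqref{eq:gap} show that, for $|y|\le\delta_0/2$ and $\hat\theta\in\Theta^+$,
\begin{equation}\label{eq:rough}
G(n,\pi(n;\hat\theta))\le Cc\,|\hat\theta-\theta|^2+O(c^{-m}).
\end{equation}
For $\hat\theta$ far from $\theta$ this is just the bound $G\le Cc$. If $y$ and $\hat\theta-\theta$ are $o(1)$, then Taylor's formula gives
\[
G(n,\pi(n;\hat\theta))=\frac c2\sum_jx_j^*q_j\big(\partial_\theta\zeta_j\cdot(\hat\theta-\theta)\big)^2+o(c|\hat\theta-\theta|^2)+O(c^{-m}).
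\]
Suppose that this is the case w.o.p., and that $\hat\theta-\theta=\sum_i\xi_iD_i+\varrho$, where $\E\xi_i\xi_j=0$ for $i\neq j$ and $\E|\varrho|^2=o(\sum_i\E\xi_i^2)$. Then, by Lemma~\ref{lem:constants},
\begin{equation}\label{eq:sharp}
\E\,G(N_t,\pi(N_t;\hat\theta))=(1+o(1))\,c\sum_iA_i\,\E\xi_i^2+O(c^{-m}).
\end{equation}

Both algorithms below start with a \emph{calibration} of length $\tau\le\bar\tau$. During it, $\lfloor\kappa c\rfloor$ jobs of each class are kept at width $2$ and equally many at width $1$. A departing job is replaced at once, and the other jobs wait. For small $\kappa$ there are enough jobs w.o.p. The calibration costs $O(c\tau)$, and Lemma~\ref{lem:twopoint} applies with job-times of order $c\tau$. Here and below, if a prescribed allocation is infeasible, an arbitrary one is used.

\subsection{Short horizons}

Fix $\varepsilon\in(0,1)$. For each parameter value choose a width $z_i^\dagger$ with $\ell_i(z_i^\dagger)/\iota_i(z_i^\dagger)\le a_i+\varepsilon$. This can be done with $z_i^\dagger$ in a fixed compact subset of $(0,\infty)$ and bounded away from $z_i^*$.

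\begin{algorithm}[H]
\caption{Learning by experiment}\label{alg:short}
\begin{algorithmic}[1]
\State Put $l=T^{1/4}$. Calibrate for a time $\sqrt{T/c}\,/l$, and call the estimate $\tilde\theta$.
\State At $\tilde\theta$, evaluate $z_i^*$, $z_i^\dagger$, $I_i=\sqrt{cTA_i/a_i}$ and $k_i=\lceil I_i/(l\,\iota_i(z_i^\dagger))\rceil$.
\State For a time $l$, keep $k_i$ class-$i$ jobs (the \emph{probes}) at width $z_i^\dagger$, and $\lceil k_i\sqrt l\,\rceil$ of them (the \emph{references}) at width $z_i^*$. Give the other jobs the widths $\pi(N_t;\tilde\theta)$, scaled by a common factor so that all cores are used.
\State Compute $\hat\theta$ from the probes and references, and use $\pi(\cdot\,;\hat\theta)$ until time $T$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:short}
If $T\to\infty$ and $T/c\to0$, Algorithm~\ref{alg:short} has $R(T)\le(\Lambda_1(\theta)+C\varepsilon+o(1))\sqrt{cT}$.
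\end{proposition}

\begin{proof}
The calibration costs $O(\sqrt{cT}/l)$. It gives $\E|\tilde\theta-\theta|^2=O(l/\sqrt{cT})$, and $|\tilde\theta-\theta|\le c^{-1/5}$ w.o.p. The total number of probes and references is $k=O(\sqrt{cT/l})=o(c)$. So Lemma~\ref{lem:confine} applies in step~3 with $\alpha_c=O(c^{-1/5}+k/c)$, and $l\alpha_c^2\to0$. During this step we therefore have $\int|y_t|\dd t=o(l)$ and $\int|y_t|^2\dd t=O(1)$, and at its end $y=o(1)$.

We add up the terms of \eqref{eq:gap} over step~3. The class-$i$ probes contribute
\[
k_il\,(\ell_i(z_i^\dagger)+o(1))\le(a_i+\varepsilon+o(1))I_i .
\]
Each reference is within $O(|y|+\alpha_c)$ of its optimal width, so the references contribute $O(k)$. The other jobs contribute $O(lc\,\E|\tilde\theta-\theta|^2+lk^2/c)=O(\sqrt c+T)$. These last two amounts are $o(\sqrt{cT})$.

Now apply Lemma~\ref{lem:twopoint} conditionally on the calibration. The references have $\sqrt l$ times the job-time of the probes, so $\xi^{(0)}$ is negligible compared with $\xi^{(1)}$. Thus $\hat\theta-\theta$ has the form required for \eqref{eq:sharp}, with $\E\xi_i^2=(1+o(1))/I_i$. By Lemma~\ref{lem:confine}, $y$ remains $o(1)$. The total regret is therefore at most
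\[
(1+o(1))\sum_i\big((a_i+\varepsilon)I_i+cTA_i/I_i\big),
\]
and substituting the value of $I_i$ completes the proof.
\end{proof}

\subsection{Long horizons}

The second algorithm follows the scheme of \cite{bodas2026}, alternating between estimation and planning. It does not need to know $T$. Fix $\varepsilon\in(0,1)$ and let $t_k=c(1+\varepsilon)^k$.

\begin{algorithm}[H]
\caption{Learning from fluctuations}\label{alg:long}
\begin{algorithmic}[1]
\State Calibrate for a time $\bar\tau$. Use the optimal policy for the resulting estimate until time $t_1$.
\For{$k=1,2,\dots$}
\State For each class, compute $\hat p^{(k)}$ from \eqref{eq:estimator}, using all data from $[t_{k-1},t_k)$.
\State Set $\hat p=\sum_{j\le k}(t_j-t_{j-1})\,\hat p^{(j)}/(t_k-t_0)$.
\State Compute $\hat\mu$ from \eqref{eq:estimator}, using this $\hat p$ and the data from $[t_{k-1},t_k)$.
\State Use $\pi(\cdot\,;\hat\theta)$ on $[t_k,t_{k+1})$.
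\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:long}
For $c\le T\le c^m$, Algorithm~\ref{alg:long} has $R(T)\le(1+\varepsilon+o(1))\Lambda_2(\theta)\,c\log(T/c)+C_\varepsilon c$.
\end{proposition}

\begin{proof}
All pathwise bounds below hold w.o.p., with constants that may depend on $\varepsilon$. We show by induction that every estimate $\hat\theta$ has error at most $c^{-0.49}$. This holds after the calibration. As long as it holds, Lemma~\ref{lem:confine} gives $|y_t|\le Cc^{-0.49}$ for $t\ge t_0$.

\emph{Fluctuations in one window.} Consider a window $[t_{k-1},t_k)$, of length $l\ge\varepsilon c$. The estimate in force is constant on it. Linearize the drift and the widths in $(x,\hat\theta)$ around $(x^*,\theta)$. Since $B$ is invertible, there are $x^\circ$ and $z^\circ$, determined at the start of the window and within $Cc^{-0.49}$ of $x^*$ and $z^*$, such that the drift and the class-$i$ width satisfy
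\[
v=B(X-x^\circ)+O(c^{-0.98}),\qquad z_i=z_i^\circ+\nabla\zeta_i\cdot(X-x^\circ)+O(c^{-0.98}).
\]
The process $Y=\sqrt c\,(X-x^\circ)$ is bounded by $Cc^{0.01}$. It has drift $BY+O(c^{-0.48})$, jumps $c^{-1/2}$, and covariation rate $2\diag(\lambda)+O(c^{-0.49})$. Let a bar denote the time average over the window. Writing $Y$ and $YY^\top$ as drift plus martingale, and using Bernstein's inequality, we obtain
\[
B\,\overline Y=O(c^{-0.4}),\qquad B\,\overline{YY^\top}+\overline{YY^\top}B^\top+2\diag(\lambda)=O(c^{-0.4}).
\]
Hence $\overline Y=O(c^{-0.4})$ and $\overline{YY^\top}=\Sigma+O(c^{-0.4})$.

\emph{The estimate from one window.} Fix a class $i$. For each $p$, the product of the number of its jobs and $s_i(z_i;p)$ is constant over the window up to a factor $1+O(c^{-0.49})$. Consequently, uniformly in $p$,
\[
\bar z(p)=z_i^\circ+O(c^{-0.9}),\qquad c\,\partial_p\bar z(p)=\varphi_i'(z_i^*;p)\,\sigma_i^2+O(c^{-0.4}).
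\]
The martingale $m_{i,k}=\int(z-z_i^\circ)\dd M_i$ has predictable variation $\lambda_i\sigma_i^2l\,(1+O(c^{-0.4}))$. Further, $\int\mathrm dM_i=O(\sqrt{cl}\log c)$ and $|\Delta_i|=c\lambda_il\,(1+O(c^{-0.4}))$. The definition of $\bar z$ gives
\[
\frac1{|\Delta_i|}\int z\dd\Delta_i-\bar z(p_i)=\frac1{|\Delta_i|}\Big(m_{i,k}-(\bar z(p_i)-z_i^\circ)\int\mathrm dM_i\Big).
\]
Since $\sigma_i^2>0$, we can invert $\bar z$ and obtain
\[
\hat p_i^{(k)}-p_i=\frac{m_{i,k}}{\lambda_i\varphi_i'(z_i^*)\sigma_i^2\,l}+O(c^{-1/3}l^{-1/2}).
\]

\emph{Pooling.} The window lengths grow geometrically, so
\[
\hat p_i-p_i=\xi_i+O\big(c^{-1/3}(t_k-t_0)^{-1/2}\big),\qquad\xi_i=\frac{\sum_{j\le k}m_{i,j}}{\lambda_i\varphi_i'(z_i^*)\sigma_i^2\,(t_k-t_0)}.
\]
The $\xi_i$ are orthogonal, with $\E\xi_i^2=(1+o(1))/(J_i(t_k-t_0))$, and they are $O(c^{-1/2}\log c)$. The second equation of \eqref{eq:estimator} gives
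\[
\log(\hat\mu_i/\mu_i)=-\big(\varphi_i(z_i^*)+O(c^{-0.4})\big)(\hat p_i-p_i)+O\big((cl)^{-1/2}\log c\big).
\]
The new estimate thus has error below $c^{-0.49}$, which closes the induction. It also has the form required for \eqref{eq:sharp}. The expected gap on $[t_k,t_{k+1})$ is therefore $(1+o(1))\Lambda_2c/(t_k-t_0)+O(c^{-m})$. Finally,
\[
\sum_{k\ge1:\ t_k\le T}\frac{t_{k+1}-t_k}{t_k-t_0}\le(1+\varepsilon)\log(T/c)+C_\varepsilon ,
\]
and by \eqref{eq:rough} the period $[0,t_1)$ costs $O(c)$.
\end{proof}

\begin{remark}
Neither algorithm has to solve the MDP. The proofs remain valid if $\pi$ is replaced by $\zeta^{m+1}$ near the operating point, and by any allocation elsewhere. \hfill$\spadesuit$
\end{remark}

\subsection{Proof of Theorem~\ref{thm:known}}

Let $\Theta'$ be the set of parameters in $\Theta$ that have the known values $\mu_i$ and whose operating point is within $\delta$ of $n_0/c$. Start with any $\hat\theta\in\Theta'$. At the times $t=2^k/c$, $k\ge0$, choose $\hat\theta\in\Theta'$ to minimize
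\[
\sum_i\Big(|\Delta_i|-\mu_i\int s_i(z;\hat p_i)\dd\nu_i\Big)^2,
\]
using all data so far. Always act according to $\pi(\cdot\,;\hat\theta)$.

While $|y|\le\delta_0/2$, the state is within $\delta_0$ of $x^*(\hat\theta)$. All widths then lie in a compact subset of $(1,\infty)$, on which $\partial_ps_i\ge\kappa$, and $|\nu_i|\ge\kappa ct$. Comparing the criterion at $\hat\theta$ and at $\theta$ gives
\[
\kappa\,ct\,|\hat\theta-\theta|\le2\Big(\sum_i\Big(\int\mathrm dM_i\Big)^2\Big)^{1/2}.
\]
The right side has mean square $O(ct)$. For $t\ge\bar\tau/2$ it is w.o.p.\ $O(\sqrt{ct}\log c)$. So Lemma~\ref{lem:confine} applies from time $\bar\tau$, and w.o.p.\ $|y|\le\delta_0/2$ throughout. By \eqref{eq:rough}, each of the $O(\log(cT))$ periods between updates contributes $O(1)$ to the regret. \qed

\section{Lower bounds}\label{sec:lower}

Fix an interior point $\theta^\circ$ of $\Theta$, and use the coordinates $(\log\mu_i,p_i)$. Draw $\theta$ from the density proportional to $(1-\sqrt c\,|\theta-\theta^\circ|^2)_+^4$, and start in $n_0=\lfloor cx^*(\theta^\circ)\rfloor$. Then $\theta-\theta^\circ$ and $y_0$ are $O(c^{-1/4})$. Fix any policy. In this section $\E$ averages over $\theta$ as well, and $\bar R$ is the averaged regret. It suffices to bound $\bar R$ from below.

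Let $f$ be the logarithm of the prior density plus the log-likelihood \eqref{eq:likelihood}. For a vector field $V$ on the parameter space, define the \emph{score} $\cS=Vf+\operatorname{div}V$. Integration by parts in $\theta$, with the data held fixed, gives
\begin{equation}\label{eq:parts}
\E[U\cS]=-\E[VU].
\end{equation}
Both $U$ and $V$ may depend on the data in an arbitrary measurable way. The fourth power in the prior ensures integrability and removes the boundary terms in all uses below. We combine \eqref{eq:parts} with Bessel's inequality:
\begin{equation}\label{eq:bessel}
\text{if}\quad\big(\E[\cS_i\cS_k]\big)_{i,k}\preceq\diag(I_1,\dots,I_K),\qquad\text{then}\quad\E U^2\ge\sum_i\frac{(\E[U\cS_i])^2}{I_i}.
\end{equation}

\subsection{Short horizons}

We split the loss into two parts: the spread of the widths around their empirical mean, and the error of that mean. Only the first part carries information about the slopes.

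\begin{proposition}\label{prop:lowshort}
If $T\to\infty$ and $T/c\to0$, then $\bar R\ge(\Lambda_1(\theta^\circ)-o(1))\sqrt{cT}$.
\end{proposition}

\begin{proof}
We may assume that $\bar R=O(\sqrt{cT})$.

\emph{Step 1: localization.} Let $\delta_c=(T/c)^{1/8}$, and let $\tau$ be the smaller of $T$ and the first time at which $|X_t-x^*(\theta^\circ)|>\delta_c$. We use the data up to $\tau$. Along the flow of $b$, the function $H_0-w\cdot x$ has derivative $-\sum_ix_i\ell_i(\zeta_i)\le0$ and tends to $0$. It is therefore nonnegative, and Theorem~\ref{thm:expansion} gives $-C\le h-w\cdot n\le C(1+c|y|^2)$ near $x^*$. By \eqref{eq:linear}, $\ell=G+(g-cg_0)-L_\bz(h-w\cdot n)$ there. Dynkin's formula yields
\begin{equation}\label{eq:ellbound}
\sum_j\E\int\ell_j\dd\nu_j\le\E\int_0^\tau\ell\dd t\le\bar R+C(T+\sqrt c)=\bar R+o(\sqrt{cT}).
\end{equation}
By \eqref{eq:inward}, $L_\bz(c|y|^2)\le C(\ell+1)$ before time $\tau$. So $\PP(\tau<T)\le C\sqrt{cT}/(c\delta_c^2)\to0$.

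Let $\bar z_j=\int z\dd\nu_j/|\nu_j|$. On $\{\tau=T\}$ we have $|\nu_j|=cT(x_j^*+o(1))$, and Jensen's inequality gives $|\nu_j|\,\ell_j(\bar z_j)\le\int\ell_j\dd\nu_j$. Hence the event
\[
\cA=\{\tau=T\text{ and }|\bar z_j-z_j^*(\theta^\circ)|\le\delta_c\text{ for all }j\},
\]
which is determined by the data, satisfies
\begin{equation}\label{eq:A}
\PP(\cA)\to1,\qquad\E[\one_\cA(\bar z_j-z_j^*)^2]\le C/\sqrt{cT}.
\end{equation}

\emph{Step 2: splitting the loss.} Since $\bar z_j$ is the mean of $\nu_j$, we have exactly
\[
\int\ell_j\dd\nu_j=w_j\int\beta_j(z,\bar z_j)\dd\nu_j+|\nu_j|\,\ell_j(\bar z_j).
\]
The ratio of $w_j\beta_j(z,\bar z_j)$ to $r_j(z)(\varphi_j(z)-\varphi_j(\bar z_j))^2$ extends continuously in $(z,\bar z_j,\theta)$, and it tends to infinity uniformly as $z\to0$ or $z\to\infty$. On $\cA$ its infimum over $z$ is therefore $a_j+o(1)$. Put
\[
\mathcal I_j=\int r_j(z)\big(\varphi_j(z)-\varphi_j(\bar z_j)\big)^2\dd\nu_j,\qquad I_j=\E[\one_\cA\mathcal I_j],\qquad U_j=\one_\cA(\bar z_j-z_j^*).
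\]
With the constants evaluated at $\theta^\circ$, \eqref{eq:ellbound} gives
\begin{equation}\label{eq:split}
\bar R+o(\sqrt{cT})\ge(1-o(1))\sum_j\Big(a_jI_j+\frac{cT}2x_j^*q_j\,\E U_j^2\Big).
\end{equation}

\emph{Step 3: a direction that depends on the data.} Let $V_i=\partial_{p_i}-\varphi_i(\bar z_i)\,\partial_{\log\mu_i}$. This field has divergence zero. Put $\cS_i=\one_\cA V_if$. By \eqref{eq:parts},
\[
\E[U_j\cS_i]=\E[\one_\cA V_iz_j^*]=D_iz_j^*+o(1),\qquad\E[\cS_i\cS_k]=-\E[\one_\cA V_iV_kf].
\]
The prior contributes $O(\sqrt c)$ to the last expression. Applied to \eqref{eq:likelihood}, $V_i$ gives $\int(\varphi_i(z)-\varphi_i(\bar z_i))\dd M_i$. This is annihilated by $V_k$ for $k\ne i$, while a second application of $V_i$ gives
\[
-\mathcal I_i+\int\big(\partial_p\varphi_i(z)-\partial_p\varphi_i(z_i^*)\big)\dd M_i-\big(\partial_p\varphi_i(\bar z_i)-\partial_p\varphi_i(z_i^*)\big)\int\mathrm dM_i .
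\]
Assumption~\ref{ass:speedup} implies $r_i(z)(\partial_p\varphi_i(z)-\partial_p\varphi_i(z_i^*))^2\le C\ell_i(z)$. So, by \eqref{eq:ellbound}, the middle term is a martingale with second moment $O(\sqrt{cT})$. Since $\E(\int\mathrm dM_i)^2\le CcT$, the Cauchy--Schwarz inequality and \eqref{eq:A} show that the last term has mean absolute value $O((cT)^{1/4})$ on $\cA$.

Hence $(\E[\cS_i\cS_k])_{i,k}\preceq\diag(I_i+\epsilon_c)$ for some positive $\epsilon_c=o(\sqrt{cT})$. Inserting \eqref{eq:bessel} into \eqref{eq:split}, we conclude that
\[
\bar R+o(\sqrt{cT})\ge(1-o(1))\sum_i\Big(a_i(I_i+\epsilon_c)+\frac{cTA_i}{I_i+\epsilon_c}\Big)\ge(1-o(1))\,2\sum_i\sqrt{a_iA_icT}.\qedhere
\]
\end{proof}

\subsection{Long horizons}

Here we show that a policy with small regret has the same fluctuations as the optimal policy, and therefore collects information no faster.

\begin{proposition}\label{prop:lowlong}
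If $T/c\to\infty$ and $T\le c^m$, then $\bar R\ge(\Lambda_2(\theta^\circ)-o(1))\,c\log(T/c)$.
\end{proposition}

\begin{proof}
We may assume that $\bar R=O(c\log(T/c))$. Put $t_*=c\log^2(T/c)$, so that $\bar R+c=o(t_*)$ and $\log(T/t_*)\sim\log(T/c)$. Fix a small $\varepsilon>0$.

\emph{Step 1: time spent away from $x^*$.} Apply Lemma~\ref{lem:glue} with $\Omega_{2\rho}\subset\{|y|\le\varepsilon/2\}$. It gives
\[
L_\bz(h-h^-)\le G+Cc^{-m}-\kappa_\varepsilon c\,\one\{|y|>\varepsilon/2\}.
\]
By \eqref{eq:global}, $h-h^-$ is at least $-Cc$ everywhere and at most $Cc$ at $n_0$. Dynkin's formula yields
\begin{equation}\label{eq:away}
c\int_0^T\PP(|y_t|>\varepsilon/2)\dd t\le C_\varepsilon(\bar R+c)=o(t_*).
\end{equation}

\emph{Step 2: fluctuations.} Let $|y|\le\varepsilon$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:deviation}
\sum_{\text{jobs}}|z-\pi_i|\le C\sqrt{cG},\qquad\text{and so}\qquad v=By+O\big(|y|^2+1/c+\sqrt{G/c}\big).
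\end{equation}
For a symmetric matrix $\Psi$, let $W$ solve $WB+B^\top W=-\Psi$. By \eqref{eq:sigma}, $2\sum_j\lambda_jW_{jj}=\tr(\Psi\Sigma)$. Thus, for $|y|\le\varepsilon$,
\[
L_\bz(c\,y^\top Wy)=-c\,y^\top\Psi y+\tr(\Psi\Sigma)+O\big(\varepsilon(1+c|y|^2)+G/\varepsilon\big).
\]
Multiply $c\,y^\top Wy$ by a smooth cutoff with compact support that equals $1$ on $\{|y|\le1\}$. The resulting function and its image under $L_\bz$ are $O(c)$ everywhere. Write $\mathcal Q_t(\Psi)=\E\int_0^t\one\{|y_s|\le\varepsilon\}\,c\,y_s^\top\Psi y_s\dd s$. Dynkin's formula and \eqref{eq:away} give, for $t_*\le t\le T$,
\[
\mathcal Q_t(\Psi)=t\,\E\tr(\Psi\Sigma)+O\big(\varepsilon(t+\mathcal Q_t(I))\big)+o(t).
\]
Taking $\Psi=I$ shows that $\mathcal Q_t(I)=O(t)$. Then $\mathcal Q_t(\nabla\zeta_i\nabla\zeta_i^\top)=(\sigma_i^2+O(\varepsilon))\,t$.

\emph{Step 3: information.} The function $\iota_i$ vanishes to first order at $z_i^*$, and $\iota_i(z)\le Cz$. For $|y|\le\varepsilon$ we therefore have $\iota_i(z)\le\iota_i(\pi_i)+C(|y|+1/c)|z-\pi_i|+C\omega(z-\pi_i)$. Summing over the class-$i$ jobs and using \eqref{eq:deviation} gives
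\[
\sum\iota_i(z)\le c\lambda_i\varphi_i'(z_i^*)^2(\nabla\zeta_i\cdot y)^2+O\big(\varepsilon(1+c|y|^2)+G/\varepsilon\big).
\]
In all other states the sum is at most $Cc$. By Steps 1 and 2, the data up to a time $t\in[t_*,T]$ satisfy $\E\int\iota_i\dd\nu_i\le(J_i+O(\varepsilon))\,t$.

Let $\cS_i$ be the score of $D_i$ for these data. It is the sum of the martingale $\int(\varphi_i(z)-\varphi_i(z_i^*))\dd M_i$, whose second moment is $\E\int\iota_i\dd\nu_i$, and a function of $\theta$ with second moment $O(\sqrt c)$. The martingales are orthogonal to each other and to all functions of $\theta$. Hence
\[
\big(\E[\cS_i\cS_k]\big)_{i,k}\preceq(1+C\varepsilon)\,t\diag(J_1,\dots,J_K).
\]

\emph{Step 4: the loss at time $t$.} Let $\cA_t=\{|X_t-x^*(\theta^\circ)|\le\varepsilon\}$. On this event $\pi_j$ lies within $C\varepsilon$ of $z_j^*(\theta^\circ)$. Let $\hat z_j$ be the average width of the class-$j$ jobs at time $t$, projected onto that interval, and put
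\[
U_j=\one_{\cA_t}\big(\hat z_j-\zeta_j^{m+1}(X_t,1/c;\theta)\big).
\]
Convexity of $\beta_j(\cdot,\pi_j)$ and \eqref{eq:gap} give $G\ge(1-C\varepsilon)\frac c2\sum_jx_j^*q_jU_j^2-O(c^{-m})$. By \eqref{eq:parts}, $\E[U_j\cS_i]=\PP(\cA_t)(D_i\zeta_j+O(\varepsilon))$. So \eqref{eq:bessel} and Lemma~\ref{lem:constants} yield
\[
\E\,G(N_t,\bz_t)\ge(1-C\varepsilon)\,\PP(\cA_t)^2\,\Lambda_2(\theta^\circ)\,\frac ct-O(c^{-m}).
\]
By \eqref{eq:away}, $\int_{t_*}^T\PP(\cA_t)^2\dd t/t\ge\log(T/t_*)-o(1)$. Integrate over $[t_*,T]$, and let first $c\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (a) follows from Propositions~\ref{prop:short} and~\ref{prop:lowshort}, and part (b) from Propositions~\ref{prop:long} and~\ref{prop:lowlong}. Indeed, $\varepsilon$ is arbitrary in the upper bounds, $\theta^\circ$ is an arbitrary interior point in the lower bounds, and $\Lambda_1,\Lambda_2$ are continuous.

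For part (c), we may pass to a subsequence along which $T/c$ converges in $[0,\infty]$. Only a finite positive limit remains to be treated. Since $G\ge0$, the function $R^*(c,\cdot)$ is nondecreasing, so Proposition~\ref{prop:long} gives $R^*(c,T)=O(c)$. Suppose that $R^*(c,T)=o(c)$ along a further subsequence. Then we could choose $T'\to\infty$ with $T'=o(c)$ and $R^*(c,T')\le R^*(c,T)=o(\sqrt{cT'})$. This contradicts part (a). \qed

\section{Conclusion}\label{sec:conclusion}

For regular parameters, starting states near the operating point and polynomial horizons, we have determined what it costs to learn core allocation in a large system. When mean job sizes are unknown, the answer changes at a horizon of about $c$ mean service times. Well before that, it is optimal to buy information about the slopes of the speed-up functions through one experiment on a vanishing fraction of the jobs. Well after it, a short calibration followed by repeated estimation and planning is optimal to leading order. When mean sizes are known, the cost is at most logarithmic in both $c$ and $T$.

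Several questions remain. For $T$ comparable to $c$ we have found the order of the regret but not its constant, and we have not proved a lower bound to match Theorem~\ref{thm:known}. Our assumptions exclude loads so high that some class runs on single cores. They also exclude superpolynomial horizons, on which rare excursions far from the operating point may matter. Finally, it would be valuable to treat non-exponential sizes, and parameters that keep drifting while the system learns.

\begin{thebibliography}{99}
\small
\bibitem{adler2023} S.~Adler and V.~Subramanian. Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. arXiv:2306.02574, 2023.
\bibitem{ai2025} R.~Ai, D.~Simchi-Levi, and F.~Zhu. From confounding to learning: Dynamic service fee pricing on third-party platforms. arXiv:2512.22749, 2025.
\bibitem{anselmi2022} J.~Anselmi, B.~Gaujal, and L.-S.~Rebuffi. Reinforcement learning in a birth and death process: Breaking the dependence on the state space. arXiv:2302.10667, 2023.
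\bibitem{berg2017} B.~Berg, J.~L.~Dorsman, and M.~Harchol-Balter. Towards optimality in parallel scheduling. \emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.}, 1(2), 2017.
\bibitem{berg2024} B.~Berg, B.~Moseley, W.~Wang, and M.~Harchol-Balter. Asymptotically optimal scheduling of multiple parallelizable job classes. arXiv:2404.00346, 2024.
\bibitem{bodas2026} S.~A.~Bodas, J.~L.~Dorsman, M.~Mandjes, and L.~Ravner. Dynamic core allocation for malleable jobs with unknown speed-up parameters. arXiv:2606.19789, 2026.
\bibitem{broder2012} J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4):965--980, 2012.
\bibitem{burnetas1997} A.~N.~Burnetas and M.~N.~Katehakis. Optimal adaptive policies for Markov decision processes. \emph{Mathematics of Operations Research}, 22(1):222--255, 1997.
\bibitem{cohen2024} A.~Cohen, V.~G.~Subramanian, and Y.~Zhang. Learning-based optimal admission control in a single server queuing system. arXiv:2212.11316, 2022.
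\bibitem{fleming1971} W.~H.~Fleming. Stochastic control for small noise intensities. \emph{SIAM Journal on Control}, 9(3):473--517, 1971.
\bibitem{fleming1986} W.~H.~Fleming and P.~E.~Souganidis. Asymptotic series and the method of vanishing viscosity. \emph{Indiana University Mathematics Journal}, 35(2):425--447, 1986.
\bibitem{geer1995} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics}, 23(5):1779--1801, 1995.
\bibitem{gill1995} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{keskin2014} N.~B.~Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62(5):1142--1167, 2014.
\bibitem{li2026} Z.~Li, M.~Harchol-Balter, and B.~Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.
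\bibitem{lukes1969} D.~L.~Lukes. Optimal regulation of nonlinear dynamical systems. \emph{SIAM Journal on Control}, 7(1):75--100, 1969.
\bibitem{puterman1994} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{zhong} Y.~Zhong, J.~R.~Birge, and A.~R.~Ward. Learning to schedule in multiclass many-server queues with abandonment. \emph{Operations Research}, published online, 2024.
\bibitem{zhou1996} K.~Zhou, J.~C.~Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}

\end{document}
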